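# On Pressure Penalties for the Relaxed Water Flow Problem: Impossibility and Tight Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The water flow equations can be solved by relaxing the pressure drop law to an inequality and minimizing a penalty on the pressures. Singh and Kekatos found a penalty that depends on neither demands nor pipe coefficients and is exact whenever cycles do not overlap. This work determines how much can be gained by changing the penalty. We consider Darcy–Weisbach networks without pumps or parallel pipes. We allow a fixed list of arbitrary functions of the pressures, of which only one needs to be exact on each instance. If two cycles share a pipe and the coefficients are unrestricted, no finite list suffices. If the coefficients differ by a factor of at most $\kappa$, the shortest list for the worst planar $N$-node network has length $(\kappa N)^{(1/2+o(1))N}$. This holds for $\kappa_0\le\kappa\le N$ and any fixed $\kappa_0>1$. Thus one penalty suffices for identical pipes, whereas a one-percent spread can call for $N^{(1/2+o(1))N}$ penalties. The lower bound holds even with a single supply node and known flow directions. The upper bound is achieved by adding linear terms to the original penalty.

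## I. Introduction

Planning and operating a water distribution system (WDS) requires solving the water flow (WF) equations many times, under changing demands and pipe coefficients. One approach relaxes the pressure drop on each pipe to an inequality and relies on an objective to single out the physical solution. Singh and Kekatos [1] proposed an objective that, in the absence of pumps, reads

$$s(\mathbf h)=\sum_{(u,v)\in\mathcal P}|h_u-h_v|. \tag{1}$$

This penalty involves only the pressures and the graph. It is nevertheless exact for all demands and coefficients on every *cactus*, that is, on every connected graph in which no edge lies on two cycles [1, Th. 2].

The same work gives a four-node instance on which (1) fails. It observes that the coefficients of that instance are unusually disparate, and reports good numerical performance on meshed benchmarks. Two questions follow. Would a better penalty, or a short list of penalties, handle overlapping cycles? If not, would it do so when the pipes are similar? A counterexample for one objective answers neither question.

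To answer both, let $K(\mathcal G,\kappa)$ be the least number of pressure penalties such that one of them is exact on each instance on $\mathcal G$ whose coefficients differ by a factor of at most $\kappa$. The penalties may be tailored to $\mathcal G$ and $\kappa$, and need not be convex or continuous. For Darcy–Weisbach networks without pumps or parallel pipes (Section II), this work makes three contributions.

*i)* For every graph that is not a cactus, $K(\mathcal G,\infty)$ is infinite (Section III). The topological condition of [1] is therefore the limit of every finite list of pressure penalties.

*ii)* For fixed $\kappa_0>1$ and $\kappa_0\le\kappa\le N$, some planar $N$-node networks need $(\kappa N)^{(1/2-o(1))N}$ penalties. Square grids of odd side need at least $(\kappa N)^{(1/4-o(1))N}$ (Section IV). The proof builds that many instances, such that the physical pressures of each are feasible for the relaxations of all the others.

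*iii)* Every network with $N$ nodes and $P$ pipes has $K(\mathcal G,\kappa)\le\big(O(\tfrac PN\sqrt{\kappa N}\log N)\big)^N$ (Section V). The exponent $1/2$ is thus optimal for planar networks.

As for notation, boldface letters are vectors and matrices, and calligraphic letters are sets. The diagonal matrix with diagonal $\mathbf r$ is $\operatorname{dg}(\mathbf r)$. Logarithms are natural unless a base is shown.

## II. Water Flow Modeling and Pressure Penalties

Let $\mathcal G=(\mathcal N,\mathcal P)$ be a connected simple graph with $N\ge2$ nodes and $P$ arbitrarily directed pipes. Let $\mathbf A$ be its edge-node incidence matrix. The drop on pipe $p=(u,v)$ is $\Delta_p(\mathbf h):=(\mathbf A\mathbf h)_p=h_u-h_v$. Pressure vectors that differ by a constant are identified, which amounts to fixing a reference pressure.

An *instance* consists of coefficients $c_p>0$ and injections $\mathbf d$ with $\mathbf 1^\top\mathbf d=0$. Its *disparity* is $\max_pc_p/\min_pc_p$. The WF equations are

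$$\mathbf A^\top\mathbf f=\mathbf d,\qquad \Delta_p(\mathbf h)=c_pf_p|f_p|\quad\forall p. \tag{2}$$

They have a unique solution $(\bar{\mathbf f},\bar{\mathbf h})$. The flow $\bar{\mathbf f}$ is the unique minimizer of $\sum_pc_p|f_p|^3$ subject to $\mathbf A^\top\mathbf f=\mathbf d$ [2]. In particular, the solution is continuous in $\mathbf d$.

We call $k_p:=c_p^{-1/2}$ the *conductance* of pipe $p$. Through (2), any pair $(\mathbf k,\mathbf h)$ with $\mathbf k>\mathbf 0$ determines flows and injections. The resulting instance is denoted by $I(\mathbf k,\mathbf h)$.

The relaxation replaces (2) by

$$\mathbf A^\top\mathbf f=\mathbf d,\qquad f_p\Delta_p(\mathbf h)\ge0,\qquad |\Delta_p(\mathbf h)|\ge c_pf_p^2\quad\forall p. \tag{3}$$

This is the mixed-integer model of [1] with its big-$M$ bounds inactive. A vector $\mathbf h$ is *feasible* for an instance if (3) holds for some $\mathbf f$.

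**Definition 1.** A *penalty* is any function $\Phi$ from pressure vectors to $\mathbb R\cup\{+\infty\}$. It is *exact* on an instance if $\Phi(\bar{\mathbf h})<\Phi(\mathbf h)$ for all feasible $\mathbf h\ne\bar{\mathbf h}$. The number $K(\mathcal G,\kappa)$ is the least length of a list that contains an exact penalty for every instance of disparity at most $\kappa$. It is infinite if no finite list exists.

Exactness recovers the flows as well. Indeed, if $(\mathbf f,\bar{\mathbf h})$ satisfies (3), the numbers $(\bar f_p-f_p)\Delta_p(\bar{\mathbf h})$ are nonnegative and sum to zero. Both flows vanish on pipes with zero drop, so $\mathbf f=\bar{\mathbf f}$. The value $+\infty$ lets a penalty impose extra constraints on the pressures.

A list gives a WF solver: minimize each penalty over (3), and keep a minimizer that satisfies (2). Equivalently, $\lceil\log_2K\rceil$ is the number of bits about an instance that must be supplied to select an exact penalty.

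Identical pipes need only one penalty. Every point of (3) satisfies

$$\sum_pk_p|\Delta_p(\mathbf h)|^{3/2}\ge\sum_pc_p|f_p|^3\ge\sum_pc_p|\bar f_p|^3,$$

with equality throughout precisely at the WF solution. Taking $\Phi=\sum_p|\Delta_p|^{3/2}$ gives

$$K(\mathcal G,1)=1\quad\text{for every }\mathcal G. \tag{4}$$

## III. Networks with Overlapping Cycles

### A. Three Instances That Defeat Every Penalty

Consider the four-node graph with pipes $(1,2),(1,3),(2,3),(2,4),(3,4)$, in this order. Each row below defines an instance through $c_p=\Delta_p(\bar{\mathbf h})/\bar f_p^2$ and $\mathbf d=\mathbf A^\top\bar{\mathbf f}$.

| Instance | $\bar{\mathbf h}$ | $\bar{\mathbf f}$ | $\mathbf f$ |
|---|---|---|---|
| $a$ | $(13,7,6,0)$ | $(1,15,2,15,1)$ | $(0,16,0,16,0)$ |
| $b$ | $(9,8,1,0)$ | $(3,1,1,33,2)$ | $(4,0,0,35,0)$ |
| $c$ | $(11,9,5,0)$ | $(2,25,1,1,11)$ | $(0,27,0,0,12)$ |

For each instance, the flow in the last column satisfies (3) together with the pressures of the cyclically next instance. A penalty exact on all three would satisfy

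$$\Phi(\bar{\mathbf h}^a)<\Phi(\bar{\mathbf h}^b)<\Phi(\bar{\mathbf h}^c)<\Phi(\bar{\mathbf h}^a),$$

which is impossible.

### B. No Finite List Suffices

This obstruction appears on every non-cactus graph, and it cannot be avoided by distributing the instances among finitely many penalties.

**Theorem 1.** *If $\mathcal G$ is a cactus, then $K(\mathcal G,\infty)=1$. Otherwise, $K(\mathcal G,\infty)$ is infinite.*

The first claim is [1, Th. 2]. The second uses a cut description of feasibility. When $\mathbf A\mathbf h>\mathbf 0$, define for $\mathcal U\subseteq\mathcal N$

$$\Gamma_{\mathcal U}(\mathbf h;\mathbf k):=\sum_{p\text{ leaving }\mathcal U}k_p\sqrt{\Delta_p(\mathbf h)}.$$

**Lemma 1.** *Let $\mathbf A\mathbf h>\mathbf 0$ and $\mathbf A\mathbf h'>\mathbf 0$. Then $\mathbf h'$ is feasible for $I(\mathbf k,\mathbf h)$ if and only if*

$$\Gamma_{\mathcal U}(\mathbf h';\mathbf k)\ge\Gamma_{\mathcal U}(\mathbf h;\mathbf k)-\Gamma_{\mathcal N\setminus\mathcal U}(\mathbf h;\mathbf k)\quad\forall\,\mathcal U\subseteq\mathcal N. \tag{5}$$

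*Proof.* Feasibility means that $\mathbf d$ can be routed with $0\le f_p\le k_p\sqrt{\Delta_p(\mathbf h')}$. By Gale's theorem [3], this is possible if and only if the capacity leaving each set is at least its net injection. The right-hand side of (5) is the net injection of $\mathcal U$. ∎

*Proof of Theorem 1.* Suppose that $\mathcal G$ is not a cactus and that a list $\Phi_1,\dots,\Phi_K$ suffices.

*Step 1: Orienting the graph.* Consider a 2-connected block containing two cycles that share an edge. Give each node outside the block the pressure of the node through which it attaches to the block. Give each outside pipe zero flow. This extends WF solutions and feasible points from the block to $\mathcal G$, so the list restricts to a sufficient list for the block. We may therefore assume that $\mathcal G$ is 2-connected.

The graph contains two nodes, labeled 2 and 3, joined by three internally disjoint paths. Since $\mathcal G$ is simple, two of these paths have interior nodes. Choose an interior node on each and label them 1 and 4. The three paths split into five *branches*, named $12,13,23,24,34$ after their ends.

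Assign distinct pressures to this subgraph, with $h_1^0>h_2^0>h_3^0>h_4^0$ and monotonically along each branch. By 2-connectivity, the rest of $\mathcal G$ can be added one path at a time, each new path meeting the current graph in exactly its two distinct ends. Assign new distinct pressures monotonically along each added path. Direct all pipes downhill, so that $\mathbf A\mathbf h^0>\mathbf 0$. Every node except 1 now has a higher neighbor, and every node except 4 has a lower one.

Call a nonempty proper subset of $\mathcal N$ *closed* if no pipe enters it. Walking uphill from inside a closed set, and downhill from outside it, shows that the set contains 1 and misses 4. It therefore meets $\{1,2,3,4\}$ in $\{1\}$, $\{1,2\}$, or $\{1,2,3\}$. In these three cases it cuts the branches $\{12,13\}$, $\{13,23,24\}$, and $\{24,34\}$, respectively. It cuts each of them once and cuts no other branch.

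*Step 2: Choosing conductances.* For $i=1,\dots,2K+1$, set

$$\mu:=\frac1{6K+6},\qquad\tau_i:=3\mu i,\qquad\alpha_i:=(\mu/3)^i.$$

Define $\mathbf k^i$ provisionally as follows. On a branch of $b$ pipes, let $k_p^i:=2bg\sqrt{\Delta_p(\mathbf h^0)}$, where $g$ is the branch weight

$$g_{12}=(1-\tau_i)\alpha_i,\quad g_{13}=(1-\tau_i)(1-\alpha_i),\quad g_{24}=\tau_i(1-\alpha_i),\quad g_{34}=\tau_i\alpha_i.$$

On all other pipes, including those of branch 23, let $k_p^i:=0$.

Any affine function of two variables can be written as $G(\tau,\alpha)=(1-\tau)X+\tau Y-\alpha Z$. Associate with it the direction $\boldsymbol\pi[G]\in\mathbb R^N$ that equals $(X,Z,0,Z-Y)$ on nodes $1,\dots,4$, has equal increments along each branch, and vanishes elsewhere. For the three kinds of closed sets, the derivative of $\Gamma_{\mathcal U}(\cdot\,;\mathbf k^i)$ at $\mathbf h^0$ along $\boldsymbol\pi[G]$ equals, respectively,

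$$(1-\tau_i)\,G(0,\alpha_i),\qquad(1-\alpha_i)\,G(\tau_i,0),\qquad\tau_i\,G(1,\alpha_i). \tag{6}$$

For each triple $i<j<l$, define

$$G_i:=\tau_i+\mu-\tau+\frac{\alpha}{\alpha_j},\qquad G_j:=\tau-\tau_j+\mu+\frac{\alpha}{\alpha_j},\qquad G_l:=-G_i-G_j.$$

Each of these functions makes all three numbers in (6) positive for its own index. For $G_i$ and $G_j$, the value at the middle point is $\mu$, and at the other two points $\alpha/\alpha_j\ge1$. For $G_l$ and $\alpha\le\alpha_l$, we have

$$G_l=\tau_j-\tau_i-2\mu-2\alpha/\alpha_j\ge\mu/3.$$

The three associated directions sum to zero.

Only finitely many strict inequalities are involved. They persist when the zero conductances are replaced by a sufficiently small positive number. After this replacement, they also hold with $\mathbf h^0$ replaced by any point of a small open ball $\mathcal B$ around it. Shrink $\mathcal B$ so that all drops are positive on it, and so that (5) holds for every $\mathbf k^i$, all $\mathbf h,\mathbf h'\in\mathcal B$, and every $\mathcal U$ that some pipe enters. This is possible because $\Gamma_{\mathcal N\setminus\mathcal U}(\mathbf h^0;\mathbf k^i)>0$ for such sets.

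*Step 3: Finding a cycle for one penalty.* For each $i$, the ball $\mathcal B$ is covered by the $K$ sets

$$\mathcal E_{i,a}:=\{\mathbf h\in\mathcal B:\Phi_a\text{ is exact on }I(\mathbf k^i,\mathbf h)\}.$$

A finite union of nowhere dense sets is nowhere dense. Passing to a smaller ball once for each $i$, we obtain an open ball $\mathcal B'$ and indices $a(i)$ such that every $\mathcal E_{i,a(i)}$ is dense in $\mathcal B'$. Some three indices $i<j<l$ share the same value $a$.

Let $\mathbf h^i$ be the center of $\mathcal B'$. For small $\delta>0$, set

$$\mathbf h^j:=\mathbf h^i+\delta\boldsymbol\pi[G_i],\qquad\mathbf h^l:=\mathbf h^j+\delta\boldsymbol\pi[G_j].$$

Then $\mathbf h^i=\mathbf h^l+\delta\boldsymbol\pi[G_l]$. For every closed $\mathcal U$, the positive derivatives give $\Gamma_{\mathcal U}(\mathbf h^j;\mathbf k^i)>\Gamma_{\mathcal U}(\mathbf h^i;\mathbf k^i)$, along with the two cyclic shifts of this inequality.

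By density, the three points can be moved into $\mathcal E_{i,a}$, $\mathcal E_{j,a}$, and $\mathcal E_{l,a}$ while preserving these strict inequalities. Lemma 1 makes each point feasible for the preceding instance, and strictness makes the points distinct. Hence

$$\Phi_a(\mathbf h^i)<\Phi_a(\mathbf h^j)<\Phi_a(\mathbf h^l)<\Phi_a(\mathbf h^i),$$

a contradiction. ∎

## IV. Networks with Similar Pipes

The preceding proof uses highly disparate coefficients. We next show that a small disparity already forces a very long list. The relevant structure is a long main running between two connected districts.

**Definition 2.** Graph $\mathcal G$ has a *corridor with $n$ crossings* if $\mathcal N$ can be partitioned into $\mathcal S$, $\{v_1,\dots,v_\ell\}$, and $\mathcal T$, with $\ell\le2n$, such that:

1. $\mathcal S$ and $\mathcal T$ induce connected subgraphs;
2. $v_0v_1\cdots v_{\ell+1}$ is a path for some $v_0\in\mathcal S$ and $v_{\ell+1}\in\mathcal T$;
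3. $n$ designated nodes among $v_1,\dots,v_\ell$, the *crossings*, each have exactly two pipes off this path, one to $\mathcal S$ and one to $\mathcal T$.

**Theorem 2.** *For every $\kappa_0>1$ there is a constant $C$ with the following property. If $\mathcal G$ has a corridor with $n$ crossings and $\kappa_0\le\kappa\le n$, then there is a family of at least*

$$(\kappa n)^{n/2}\exp\big(-Cn\sqrt{\log n}\big) \tag{7}$$

*instances on $\mathcal G$ of disparity at most $\kappa$. Their WF pressures are distinct, and the WF pressures of each instance are feasible for every other instance. Consequently, any penalty is exact on at most one of them, and $K(\mathcal G,\kappa)$ is at least (7).*

The proof is in the appendix. Its idea is to perturb the pressures at the crossings according to a codeword, and to perturb the conductances in the opposite sense to the drops. Moving to another codeword, at difference $\mathbf z$, then creates spare capacity of order $\|\mathbf z\|_2^2$ across the corridor. With a suitable code, this exceeds every local shortage along the main.

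**Corollary 1.** *Fix $\kappa_0>1$. The following bounds hold uniformly for $\kappa_0\le\kappa\le N$ as $N\to\infty$.*

*a) Some planar $N$-node graph has $K(\mathcal G,\kappa)\ge(\kappa N)^{(1/2-o(1))N}$. The instances proving this have a single supply node and the same flow directions.*

*b) The square grid of odd side with $N$ nodes has $K(\mathcal G,\kappa)\ge(\kappa N)^{(1/4-o(1))N}$.*

*Proof.* In both cases we apply Theorem 2 with $\min\{\kappa,n\}$ in place of $\kappa$.

a) Take a path $v_0\cdots v_{\ell+1}$ with $\ell=N-2$. Join $v_0$ to $v_2,\dots,v_\ell$, and join $v_{\ell+1}$ to $v_2,\dots,v_{\ell-1}$. The graph is planar: draw $v_1,\dots,v_\ell$ on a line, with $v_0$ above and $v_{\ell+1}$ below. With $\mathcal S=\{v_0\}$ and $\mathcal T=\{v_{\ell+1}\}$, it has $n=N-4$ crossings. The claims on supply and directions are checked at the end of the appendix.

b) Let the side $a\ge7$ be odd. Starting at position $(2,2)$, run the path along the even rows between columns $2$ and $a-1$, alternately rightward and leftward. Pass from one even row to the next through a single node.

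Let $\mathcal S$ consist of column 1 and the off-path nodes of rows $3,7,11,\dots$ outside column $a$. Let $\mathcal T$ consist of column $a$ and the off-path nodes of rows $1,5,9,\dots$ outside column 1. Both sets are connected, and the path starts next to $\mathcal S$ and ends next to $\mathcal T$. Its nodes in columns $3,\dots,a-2$ are crossings. Hence $n=(a-1)(a-4)/2=(1/2-o(1))N$, and $\ell\le(a-1)^2/2\le2n$. ∎

## V. A Matching Upper Bound

The lower bound allows arbitrary penalties. On planar networks it is matched by adding linear terms to (1), which keeps the relaxation in the same class of mixed-integer programs as in [1].

**Theorem 3.** *For every $N\ge2$ and finite $\kappa\ge1$, there is an integer $\Lambda=O(\sqrt{\kappa N}\log N)$ with the following property. Every instance with $N$ nodes and disparity at most $\kappa$ has an exact penalty of the form*

$$\Phi_{\mathbf w}(\mathbf h)=\Lambda s(\mathbf h)+\mathbf w^\top\mathbf h,$$

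*where $\mathbf w\in\mathbb Z^N$, $\mathbf 1^\top\mathbf w=0$, and $|w_v|\le\Lambda\deg(v)$ for all $v$. Therefore $K(\mathcal G,\kappa)\le(1+4\Lambda P/N)^N$.*

The proof rounds a vector of multipliers using two results on discrepancy. The hereditary discrepancy of a real $P\times P$ matrix $\mathbf Y$ is the maximum, over its column submatrices $\mathbf Y'$, of the minimum of $\|\mathbf Y'\mathbf x\|_\infty$ over $\pm1$ vectors $\mathbf x$.

- If all minors of $\mathbf Y$ are at most one in magnitude, its hereditary discrepancy is $O(\log 2P)$ [4, Cor. 1.2].
- For every $\mathbf u\in[0,1]^P$, some $\mathbf z\in\{0,1\}^P$ makes $\|\mathbf Y(\mathbf z-\mathbf u)\|_\infty$ at most twice the hereditary discrepancy [5].

**Lemma 2.** *There is a number $D=O(\log N)$, depending only on $N$, with the following property. For all $\mathbf r\ge\mathbf 0$ and $\boldsymbol\lambda^0$ in $\mathbb R^P$, there are $\mathbf z\in\mathbb Z^P$ and $\boldsymbol\xi\in\mathbb R^P$ such that*

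$$\|\mathbf z-\boldsymbol\lambda^0\|_\infty\le1,\quad\|\boldsymbol\xi\|_\infty\le D,\quad\mathbf A^\top(\boldsymbol\lambda^0+\boldsymbol\xi)=\mathbf A^\top\mathbf z,\quad\operatorname{dg}(\mathbf r)\boldsymbol\xi\in\operatorname{range}(\mathbf A).$$

*Proof.* Suppose first that $\mathbf r>\mathbf 0$. Delete one column of $\mathbf A$ to obtain $\mathbf B$, and define

$$\mathbf W:=\operatorname{dg}(\mathbf r)^{-1},\qquad\mathbf L:=\mathbf B^\top\mathbf W\mathbf B,\qquad\mathbf Y:=\mathbf W\mathbf B\mathbf L^{-1}\mathbf B^\top.$$

Consider the minor of $\mathbf Y$ with rows $p_1,\dots,p_j$ and columns $p_1',\dots,p_j'$. Let $\mathbf E:=\sum_i\mathbf e_{p_i'}\mathbf e_{p_i}^\top$, where the $\mathbf e_p$ are canonical vectors. By Sylvester's determinant identity, the minor is the coefficient of $y^j$ in

$$\det(\mathbf I+y\mathbf E\mathbf Y)=\frac{\det\big(\mathbf B^\top(\mathbf I+y\mathbf E)\mathbf W\mathbf B\big)}{\det\mathbf L}.$$

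Expand both determinants on the right by the Cauchy–Binet formula. The denominator is the sum of the weights $\prod_{p\in\mathcal J}r_p^{-1}$ over spanning trees $\mathcal J$. In the numerator, each weight is multiplied, up to sign, by the determinant of the columns $\mathcal J$ of $\mathbf B^\top(\mathbf I+y\mathbf E)$.

Only the $j$ columns $p_1,\dots,p_j$ of that matrix involve $y$. The coefficient of $y^j$ in each such determinant is therefore zero or a determinant of columns of $\mathbf B^\top$. By total unimodularity it lies in $\{0,\pm1\}$. Thus every minor of $\mathbf Y$ is at most one in magnitude.

Applying the two discrepancy results to the fractional part of $\boldsymbol\lambda^0$ gives $\mathbf z$ such that $\boldsymbol\xi:=\mathbf Y(\mathbf z-\boldsymbol\lambda^0)$ has entries of size $O(\log N)$. The remaining properties follow from $\mathbf A^\top\mathbf Y=\mathbf A^\top$ and the form of $\mathbf Y$.

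For general $\mathbf r\ge\mathbf 0$, take positive vectors converging to $\mathbf r$. Pass to a subsequence along which $\mathbf z$ is constant and $\boldsymbol\xi$ converges. All four properties hold in the limit. ∎

*Proof of Theorem 3.* Set $\Lambda:=\lceil2(D+1)\sqrt{\kappa N}\rceil$. Direct the pipes so that $\bar{\mathbf f}\ge\mathbf 0$. Call a pipe *active* if $\bar f_p>0$, and let $\boldsymbol\sigma$ be the indicator vector of active pipes. Put

$$r_p:=c_p\bar f_p=\sqrt{c_p\Delta_p(\bar{\mathbf h})}.$$

List the distinct entries of $\bar{\mathbf h}$ as $b_0<b_1<\cdots$. For a node $v$ with pressure $b_j$, let $u_v:=\sum_{i=1}^j\sqrt{b_i-b_{i-1}}$. Subadditivity of the square root and the Cauchy–Schwarz inequality give

$$\sqrt{\Delta_p(\bar{\mathbf h})}\le\Delta_p(\mathbf u)\le\sqrt{N\Delta_p(\bar{\mathbf h})}.$$

With $c_{\min}:=\min_pc_p$, define

$$\lambda_p^0:=(D+1)\sqrt{\kappa c_{\min}}\,\frac{\Delta_p(\mathbf u)}{r_p}$$

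on active pipes, and $\lambda_p^0:=0$ elsewhere. On active pipes, $D+1\le\lambda_p^0\le(D+1)\sqrt{\kappa N}$. Moreover, $\operatorname{dg}(\mathbf r)\boldsymbol\lambda^0$ is a multiple of $\mathbf A\mathbf u$.

Apply Lemma 2 and let $\boldsymbol\lambda:=\boldsymbol\lambda^0+\boldsymbol\xi$. Then $1\le\lambda_p<\Lambda$ on active pipes, and $|\lambda_p|<\Lambda$ elsewhere. Also $\operatorname{dg}(\mathbf r)\boldsymbol\lambda\in\operatorname{range}(\mathbf A)$.

Choose $\mathbf w:=\mathbf A^\top(\mathbf z-\Lambda\boldsymbol\sigma)$. It meets the stated conditions because $|z_p-\Lambda\sigma_p|\le\Lambda$. Since $\mathbf A^\top\mathbf z=\mathbf A^\top\boldsymbol\lambda$,

$$\Phi_{\mathbf w}(\mathbf h)=\sum_p\big[\Lambda|\Delta_p(\mathbf h)|+(\lambda_p-\Lambda\sigma_p)\Delta_p(\mathbf h)\big].$$

The term of an active pipe is at least $\lambda_p|\Delta_p(\mathbf h)|$, with equality for nonnegative drops. The term of an inactive pipe is positive unless its drop is zero. Every point of (3) therefore satisfies

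$$\Phi_{\mathbf w}(\mathbf h)\ge\sum_{p\text{ active}}\lambda_pc_pf_p^2=\Phi_{\mathbf w}(\bar{\mathbf h})+2\sum_pr_p\lambda_p(f_p-\bar f_p)+\sum_{p\text{ active}}\lambda_pc_p(f_p-\bar f_p)^2.$$

The middle sum vanishes because $\mathbf A^\top(\mathbf f-\bar{\mathbf f})=\mathbf 0$. Thus $\Phi_{\mathbf w}(\mathbf h)\ge\Phi_{\mathbf w}(\bar{\mathbf h})$.

Equality forces $f_p=\bar f_p$ and $\Delta_p(\mathbf h)=c_p\bar f_p^2$ on active pipes, and zero drops elsewhere. Hence $\mathbf h=\bar{\mathbf h}$. Finally, by the arithmetic–geometric mean inequality, the number of admissible vectors $\mathbf w$ is at most

$$\prod_v(1+2\Lambda\deg v)\le(1+4\Lambda P/N)^N.\qquad∎$$

Planar graphs have $P\le3N$. Combining Corollary 1 with Theorem 3 gives the tight count.

**Corollary 2.** *Fix $\kappa_0>1$. Uniformly for $\kappa_0\le\kappa\le N$, the largest value of $K(\mathcal G,\kappa)$ over planar $N$-node graphs is $(\kappa N)^{(1/2+o(1))N}$. Equivalently, selecting an exact penalty takes $(\tfrac12+o(1))\log_2(\kappa N)$ bits per node in the worst case.*

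## VI. Comparison to Prior Work and Scope

The closest results are the cactus guarantee and the counterexample in [1], and the corresponding guarantees for gas networks in [6]. Each concerns one specified objective. Theorems 1 and 2 apply to all functions of the pressures and to lists of them. Cactus graphs also characterize when nonlinear and linear Hodge projections agree [7]. That result compares two given energies and does not involve relaxed constraints.

Exact formulations for general graphs are known when the instance data are built in. The energy of [2] uses the coefficients. The duality constraint of Tasseff et al. [8] uses both coefficients and demands. Calvert and Keady [9] showed that, under a common power law, reducing conductances cannot reduce the dissipated power, which is $\mathbf d^\top\mathbf h$. Our results show that, for pressure penalties beyond cacti, some dependence on the data is unavoidable, and they quantify it. Objectives that involve $\mathbf f$ can read $\mathbf d=\mathbf A^\top\mathbf f$ directly, and they lie outside Definition 1.

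Several ideas used here have earlier sources. Families of objectives, each with its own recovery region, were studied for power flow by Madani, Lavaei, and Baldick [10]. The contradiction in Section III has the form of a revealed-preference cycle [11]. The family in Theorem 2 plays the role of a fooling set in communication complexity. Its code is obtained by stacking greedy Gilbert–Varshamov codes. The matrix $\mathbf Y$ in Lemma 2 is the transfer current matrix, whose relation to spanning trees is classical [12].

The lower bounds concern exact recovery in the worst case. The pressure vectors in Theorem 2 are close to one another, so the theorem gives no substantial lower bound on approximation error. It is consistent with the numerical success reported in [1]. It also implies no hardness for the pump-free WF problem, which is a convex program.

## VII. Conclusions

For Darcy–Weisbach networks without pumps or parallel pipes, the cactus condition of Singh and Kekatos cannot be weakened by passing to any finite list of pressure penalties. Bounding the disparity makes a finite list possible. On the worst planar networks, however, its length jumps from one for identical pipes to $N^{(1/2+o(1))N}$ for any fixed positive spread. For square grids of odd side, the constant in the exponent lies between $1/4$ and $1/2$, and its value remains open.

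## Appendix

We first construct a code whose differences are spread over many coordinates.

**Lemma 3.** *For $n\ge2$ and $R\ge1$, there is a set $\mathcal C\subset[0,1]^n$ with*

$$|\mathcal C|\ge(n/R)^n\exp\big(-O(n\sqrt{\log n})\big)$$

*such that every difference $\mathbf z$ of two of its points satisfies $\|\mathbf z\|_2^2\ge R\|\mathbf z\|_\infty$.*

*Proof.* Let $Q:=\lceil\exp\sqrt{\log n}\,\rceil$. If $n/R<Q^2$, a single point suffices. Otherwise, let $J\ge1$ be the largest integer with $Q^{J+1}\le n/R$. Then $J\le\sqrt{\log n}$ and $Q^J>n/(RQ^2)$.

Take a maximal set $\mathcal D\subseteq\{0,\dots,Q-1\}^n$ with pairwise Euclidean distances at least $2\sqrt n$. An integer vector of Euclidean norm below $2\sqrt n$ has $\ell_1$ norm at most $2n$. There are at most $2^n\binom{3n}{n}\le16^n$ such vectors. Maximality therefore gives $|\mathcal D|\ge(Q/16)^n$.

Let $\mathcal C$ consist of the sums $\sum_{a=1}^JQ^{-a}\mathbf x_a$ with $\mathbf x_a\in\mathcal D$. Suppose two such sums first differ at level $a$. The later levels contribute less than $Q^{-a}$ in magnitude to each coordinate of their difference $\mathbf z$. Hence

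$$\|\mathbf z\|_2\ge Q^{-a}\sqrt n,\qquad\|\mathbf z\|_\infty\le Q^{1-a}.$$

The sums are thus distinct, and $\|\mathbf z\|_2^2/\|\mathbf z\|_\infty\ge nQ^{-J-1}\ge R$. Finally, $|\mathcal C|\ge(Q/16)^{nJ}$, which gives the stated size. ∎

*Proof of Theorem 2.* By enlarging $C$, we may assume $n\ge8$. Choose $\epsilon\in(0,1/10]$, depending only on $\kappa_0$, such that $(1+\epsilon)/(1-\epsilon)\le\sqrt{\kappa_0}$. Set

$$\theta:=\frac{1+\epsilon}{\sqrt\kappa},\qquad m:=\big\lceil\sqrt{n/\kappa}\,\log n\big\rceil,\qquad R:=\frac{150m}{\epsilon}.$$

Then $\theta\le1-\epsilon$, $m\ge\log n$, and $\theta\sqrt\ell\le m$. The function $\phi(t):=t-\epsilon t^2/2$ satisfies

$$(1-\epsilon t)(t'-t)=\phi(t')-\phi(t)+\tfrac\epsilon2(t'-t)^2. \tag{8}$$

Call the pipes of the path $v_0\cdots v_{\ell+1}$ *main* pipes. Call the pipes inside $\mathcal S$ or inside $\mathcal T$ *inner* pipes, and all others *laterals*. Direct main pipes and laterals according to the order $\mathcal S,v_1,\dots,v_\ell,\mathcal T$.

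For $0\le i\le\ell$, let $\mathcal U_i:=\mathcal S\cup\{v_1,\dots,v_i\}$. No pipe enters $\mathcal U_i$. The pipes leaving it include exactly one main pipe, namely $(v_i,v_{i+1})$, and exactly one lateral of each crossing.

*Step 1: Selecting codewords.* Let $\mathbf h^0$ equal $4\ell$ on $\mathcal S$, $-i$ at $v_i$ for $1\le i\le\ell$, and $-2\ell$ on $\mathcal T$. Its drops are at least one on all main pipes and laterals. On the laterals of a crossing they lie in $[\ell,5\ell]$.

Regard $\boldsymbol\pi\in[0,1]^n$ as a vector on the crossings, extended by zero to $\mathcal N$. For main pipes and laterals $p$, and for $0\le i\le\ell$, define

$$t_p:=\frac{\sqrt\ell\,\Delta_p(\boldsymbol\pi)}{2\sqrt{\Delta_p(\mathbf h^0)}},\qquad F_i:=\sum_{p\text{ lateral leaving }\mathcal U_i}\phi(t_p). \tag{9}$$

On a lateral of crossing $j$, we have $t_p=\pm\gamma_p\pi_j$ with $1/20\le\gamma_p^2\le1/4$. On every other lateral, $t_p=0$. Consequently $|F_i|\le n$. Moreover, $F_i-F_{i-1}$ vanishes unless $v_i$ is a crossing, in which case it is a 2-Lipschitz function of $\pi_{v_i}$.

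Take the code of Lemma 3 and classify its points by the values $\lfloor nF_i\rfloor$ for $i=0,m,2m,\dots$ up to $\ell$. There are at most $(2n^2+1)^{2n/m+1}=\exp(O(n))$ classes. Keep a largest class. Since

$$\frac nR\ge\frac{\epsilon\sqrt{\kappa n}}{300\log n},$$

its size is at least (7) for a suitable $C$.

Consider distinct retained points $\boldsymbol\pi$ and $\boldsymbol\pi'$, and mark the quantities of the latter by primes. Let $\zeta:=\|\boldsymbol\pi'-\boldsymbol\pi\|_\infty$. The code property gives $n\zeta^2\ge R\zeta$, so $\zeta\ge1/n$. Comparing $i$ with the largest multiple of $m$ not exceeding it yields

$$|F_i'-F_i|\le1/n+2(m-1)\zeta\le2m\zeta.$$

On every main pipe, $\theta|t_p'-t_p|\le\theta\sqrt\ell\,\zeta\le m\zeta$.

For each crossing $j$, define

$$\beta_j:=\frac\epsilon2\min_{p\text{ lateral at }j}(t_p'-t_p)^2,\qquad\beta:=\sum_j\beta_j. \tag{10}$$

Then $\beta\ge\frac{\epsilon}{40}\|\boldsymbol\pi'-\boldsymbol\pi\|_2^2\ge\frac{\epsilon R}{40}\zeta>3m\zeta$. It follows that

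$$\beta>|F_i'-F_i|+\theta|t_p'-t_p|\qquad\text{for }p=(v_i,v_{i+1}),\ 0\le i\le\ell. \tag{11}$$

*Step 2: Building the instances.* Let $\mathbf q$ have one entry in $[N,5N]$ for each node of $(\mathcal S\cup\mathcal T)\setminus\{v_0,v_{\ell+1}\}$. Solve two auxiliary WF problems with unit coefficients.

- On $\mathcal S$, each $v\ne v_0$ injects $q_v$. Node $v_0$ withdraws the total and has pressure zero.
- On $\mathcal T$, each $v\ne v_{\ell+1}$ withdraws $q_v$. Node $v_{\ell+1}$ supplies the total and has pressure zero.

Let $\boldsymbol\eta(\mathbf q)$ collect the resulting pressures, extended by zero to $\mathcal N$. It is continuous, and hence bounded, on the box of vectors $\mathbf q$.

For a retained codeword and small $\delta>0$, put

$$\mathbf h:=\mathbf h^0+\delta\sqrt\ell\,\boldsymbol\pi+\delta^2\boldsymbol\eta(\mathbf q),\qquad\hat t_p:=\frac{\sqrt{\Delta_p(\mathbf h)}-\sqrt{\Delta_p(\mathbf h^0)}}{\delta},$$

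where $p$ ranges over main pipes and laterals. As $\delta\to0$, we have $\hat t_p\to t_p$ uniformly in $\mathbf q$. For small $\delta$, every lateral thus has $|\hat t_p|\le1$ and $|\phi(\hat t_p)|\le2$. The right-hand side of

$$q_v=3N-\sum_{p\text{ lateral at }v}\phi(\hat t_p) \tag{12}$$

is then a continuous map of the box into itself. By Brouwer's theorem, we may choose $\mathbf q$ satisfying (12). If $\mathcal S$ and $\mathcal T$ are single nodes, there is nothing to choose and $\boldsymbol\eta=\mathbf 0$.

The code is finite and (11) is strict. For small $\delta$, inequality (11) therefore holds for all pairs when $t_p$ is replaced by $\hat t_p$, including in the definitions of $F_i$ and $\beta_j$. Make this replacement and drop the hats.

Assign the conductances

$$k_p:=\begin{cases}1,&p\text{ inner},\\ \theta,&p\text{ main},\\ 1-\epsilon t_p,&p\text{ lateral}.\end{cases}$$

They lie in $[\theta,1+\epsilon]$, so $I(\mathbf k,\mathbf h)$ has disparity at most $\kappa$. The pressure vectors of different codewords agree at $v_0$ and differ at some crossing. Hence they are distinct even up to a constant.

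*Step 3: Mutual feasibility.* Let $\bar{\mathbf f}$ and $\bar{\mathbf f}'$ be the WF flows of the instances for $\boldsymbol\pi$ and $\boldsymbol\pi'$. We construct $\mathbf f$ such that $(\mathbf f,\mathbf h')$ satisfies (3) for $I(\mathbf k,\mathbf h)$.

Let $\beta_p:=\beta_j$ on both laterals of crossing $j$, and $\beta_p:=0$ on the other laterals. Define

$$f_p:=\begin{cases}\bar f_p+\delta\,[\phi(t_p')-\phi(t_p)+\beta_p],&p\text{ lateral},\\ \bar f_p-\delta\,[F_i'-F_i+\beta],&p=(v_i,v_{i+1}).\end{cases} \tag{13}$$

These flows are positive for small $\delta$, because $\bar f_p$ stays bounded away from zero and the brackets stay bounded. Under $\mathbf h'$, the capacity of such a pipe is

$$k_p\sqrt{\Delta_p(\mathbf h')}=\bar f_p+\delta k_p(t_p'-t_p).$$

Laterals respect this capacity by (8) and (10). Main pipes respect it by (11).

Inside $\mathcal S$, the flow $\bar{\mathbf f}'$ is acyclic and carries $\delta q_v'$ from each $v\ne v_0$ to $v_0$. Decompose it into paths. Scale the paths starting at $v$ so that they carry a total of

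$$\delta\Big(q_v'-\sum_{p\text{ lateral at }v}\beta_p\Big).$$

This amount lies in $[0,\delta q_v']$, since $\beta_p\le2\epsilon<1$ and $q_v'\ge N$. Do the same inside $\mathcal T$ with the paths ending at each $v\ne v_{\ell+1}$. This defines $\mathbf f$ on inner pipes. Each such flow is $\bar f_p'$ times a factor in $[0,1]$, and inner conductances are the same in both instances. The pipe constraints of (3) therefore hold.

It remains to check conservation. At $v\in\mathcal S\setminus\{v_0\}$, passing from $\bar{\mathbf f}$ to $\mathbf f$ changes the net outflow by

$$\delta\Big(q_v'-q_v+\sum_{p\text{ lateral at }v}[\phi(t_p')-\phi(t_p)]\Big),$$

which is zero by (12). The same expression gives the change in net inflow at $v\in\mathcal T\setminus\{v_{\ell+1}\}$.

By (13), the laterals leaving $\mathcal U_i$ gain $\delta(F_i'-F_i+\beta)$ in total, and the main pipe leaving $\mathcal U_i$ loses the same amount. The net outflow of every $\mathcal U_i$ is thus unchanged. Conservation follows successively at $v_0,v_1,\dots,v_\ell$, and then at the only remaining node $v_{\ell+1}$.

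Hence $\mathbf h'$ is feasible for $I(\mathbf k,\mathbf h)$, for every ordered pair of codewords. A penalty exact on both instances would satisfy $\Phi(\mathbf h)<\Phi(\mathbf h')<\Phi(\mathbf h)$, which is impossible. ∎

*Supply and directions in Corollary 1a).* That graph has no inner pipes, so all instances have the flow directions fixed above. Consider the flows as $\delta\to0$.

- Node $v_1$ receives $\theta\sqrt{4\ell+1}$ and passes on $\theta$.
- At each crossing, both main flows tend to $\theta$. The lateral inflow is at least $0.9\sqrt{4\ell}$, and the lateral outflow is at most $1.1\sqrt{2\ell}$.
- Node $v_\ell$ receives at least $0.9\sqrt{4\ell}$ and passes on $\theta\sqrt\ell$.
- Node $v_{\ell+1}$ only receives water.

For small $\delta$, every node other than $v_0$ is therefore a consumer. ∎
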